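# The Zero-Rate Error Exponent Region of the Two-Way AWGN Channel under Almost Sure Power Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error exponents are studied for the two-way AWGN channel with independent noises, fixed block length $n$, and an almost sure (AS) power constraint at each terminal. Let $S_1$ and $S_2$ be the SNRs of the two links. When the number of messages in each direction tends to infinity subexponentially in $n$, the error exponent region is shown to be, for all SNRs, the rectangle

$$E_{12}\le\min\Big\{\frac{S_1}2,\frac{S_1}4+\frac{S_2}2\Big\},\qquad E_{21}\le\min\Big\{\frac{S_2}2,\frac{S_2}4+\frac{S_1}2\Big\}.$$

Each direction thus does as well as if the opposite terminal had no message and devoted all its power to feedback. For any fixed number of messages $M\ge2$ and $1/2\le S_1/S_2\le2$, the region is $[0,S_1/2]\times[0,S_2/2]$, as with noiseless feedback in both directions. For fixed $M$ and other SNR ratios, the weaker direction is determined exactly and the stronger one to within $\min\{S_1,S_2\}/(2(M-1))$. The codes are obtained by an existence argument.

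## I. Introduction

Interaction does not enlarge the capacity region of the two-way AWGN channel with independent noises [2], [3], but it can improve reliability. Palacio-Baus and Devroye [1] introduced the error exponent region of this channel and gave inner bounds. One of their settings is the AS power constraint

$$\sum_{k=1}^nX_{i,k}^2\le nP_i\quad\text{with probability one},\qquad i=1,2.\tag{1}$$

Under (1), a terminal has a hard energy budget that must cover both its own message and any feedback it supplies. The AS schemes of [1] divide the budget between these tasks. They improve the weaker direction at the expense of the stronger one, and they give no gain at equal SNRs. Two questions remain. Is the tradeoff a property of the channel? Can interaction help when the links are equally good?

This article answers both at zero rate. There is no tradeoff, and at equal SNRs interaction doubles both exponents when the number of messages is large.

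### A. Contributions

1. Theorem 1 gives inner and outer bounds for every fixed $M$. They coincide whenever the SNRs are within a factor of two of each other. In that range both directions attain Pinsker's noiseless-feedback exponent at once.
2. Theorem 2 determines the region for all SNRs when $M\to\infty$ and $\log M=o(n)$.
3. Both inner bounds follow from Theorem 3, an inequality on how unpredictable two correlated observers can make themselves to each other. We show that this static inequality can be converted into an interactive code.

### B. Article outline

Section II contains the model, past work and results. Section III proves Theorem 3. Sections IV and V prove the two halves of Theorem 1, and Section VI proves Theorem 2. Sections VII and VIII give numerical examples and conclusions.

**Notation.** We write $[M]=\{1,\dots,M\}$ and $\operatorname{mmse}(V|p)=\mathsf E\|V-\mathsf E[V|p]\|^2$. The variance of a vector is the trace of its covariance. Logarithms are natural unless a base is shown, and $0/0=0$.

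## II. Error exponents for the two-way AWGN channel at zero rate

### A. Channel model and definitions

Terminal $i$ holds a message $W_i$. The two messages are independent and uniform on $[M]$. At time $k$, terminal $i$ sends $X_{i,k}=x_{i,k}(W_i,Y_i^{k-1})$ and receives

$$Y_{i,k}=X_{3-i,k}+N_{i,k},\qquad N_{i,k}\sim\mathcal N(0,\sigma_i^2),$$

where all noise variables are independent. After $n$ channel uses it decodes $W_{3-i}$ from $(W_i,Y_i^n)$. The SNRs are $S_1=P_1/\sigma_2^2>0$ and $S_2=P_2/\sigma_1^2>0$. By rescaling, we take unit noise variances and powers $S_1,S_2$.

Let $\mathsf P_{e_{12}}$ and $\mathsf P_{e_{21}}$ be the average error probabilities for $W_1$ and $W_2$.

**Definition 1.** A nonnegative pair $(E_{12},E_{21})$ is achievable if a sequence of codes satisfying (1) has

$$\liminf_{n\to\infty}-\tfrac1n\log\mathsf P_{e_{12}}\ge E_{12},\qquad\liminf_{n\to\infty}-\tfrac1n\log\mathsf P_{e_{21}}\ge E_{21}.$$

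The error exponent region is the closure of the set of achievable pairs.

### B. Past work

For one link of SNR $S$ under (1), the optimal exponent is $\frac{M}{4(M-1)}S$ without feedback [4]. With noiseless feedback it is $S/2$ for every $M$ [5], [6].

For passive noisy feedback, Xiang and Kim [7] and Burnashev and Yamamoto [8] obtained exponents between these two values. The linear scheme of [7] approaches $S/2$ as the feedback noise vanishes. Kim, Lapidoth and Weissman [9] treated active feedback with an expected power constraint on the forward link.

For the two-way channel, [1, Theorems 3 and 4] assume $S_1<S_2$. They reach at most $E_{12}=\frac{2M}{7M-6}S_1$, while lowering $E_{21}$ below its non-interactive value. Linear and learned finite-length codes under an expected power constraint are studied in [10].

The closest idea outside this literature is due to Gupta and Zhang [11]. In their protocol for adversarial bit flips, every transmission both asks and answers a question. Our signals also serve both purposes, although the model and the construction differ.

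### C. Main results

Define

$$\underline E_{12}(M)=\min\Big\{\frac{S_1}2,\ \frac{S_1}4+\frac{S_2}2+\frac{S_1-2S_2}{4(M-1)}\Big\},\qquad
\overline E_{12}(M)=\min\Big\{\frac{S_1}2,\ \frac{S_1}4+\frac{S_2}2+\frac{S_1}{4(M-1)}\Big\}.$$

Define $\underline E_{21}(M)$ and $\overline E_{21}(M)$ by exchanging $S_1$ and $S_2$. If $S_1\le2S_2$, then $\underline E_{12}=\overline E_{12}=S_1/2$.

**Theorem 1.** *For every fixed $M\ge2$, the error exponent region under the AS constraint contains $[0,\underline E_{12}]\times[0,\underline E_{21}]$ and is contained in $[0,\overline E_{12}]\times[0,\overline E_{21}]$. In particular, if $1/2\le S_1/S_2\le2$, it equals*

$$[0,S_1/2]\times[0,S_2/2].$$

**Theorem 2.** *If $M=M_n\to\infty$ and $\log M_n=o(n)$, then for all $S_1,S_2>0$ the error exponent region under the AS constraint is $[0,E^*_{12}]\times[0,E^*_{21}]$, where*

$$E^*_{12}=\min\Big\{\frac{S_1}2,\frac{S_1}4+\frac{S_2}2\Big\},\qquad E^*_{21}=\min\Big\{\frac{S_2}2,\frac{S_2}4+\frac{S_1}2\Big\}.$$

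The upper bound on $E_{12}$ holds even when $W_2$ is a known constant, and likewise for $E_{21}$. In Theorem 2, therefore, carrying a message costs a terminal nothing as a provider of feedback.

To state the underlying inequality, put

$$C_1=2\underline E_{12}(M),\qquad C_2=2\underline E_{21}(M).$$

Informally, $r$ and $p$ below are the states of terminals 1 and 2, and $J$ names the message that the noise is attacking. The hypothesis says that the intended receiver of that message has no candidate with probability above one half. The conditional variance of a signal is the noise energy needed to hide it.

**Theorem 3.** *Let $(J,r,p)$ be jointly distributed, with $J\in\{1,2\}$ and with $r,p$ in compact metric spaces. Let $w_1(r),w_2(p)\in[M]$ be Borel functions. Suppose that almost surely, for every $w\in[M]$,*

$$\mathsf P(J=1,w_1=w\mid p)\le\tfrac12\mathsf P(J=1\mid p),\qquad
\mathsf P(J=2,w_2=w\mid r)\le\tfrac12\mathsf P(J=2\mid r).\tag{2}$$

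*Then for every $\epsilon>0$ there are Borel maps $V_1(r),V_2(p)$ into a finite-dimensional Euclidean space, with $\|V_i\|^2\le S_i$ everywhere, such that*

$$\operatorname{mmse}(V_1|p)+\operatorname{mmse}(V_2|r)\ge\mathsf E[C_J]-\epsilon.$$

## III. Unpredictable signals: Proof of Theorem 3

Let $D_1=1-\sup\operatorname{mmse}(V|p)$, where the supremum is over finite-dimensional Borel maps $V(r)$ with $\|V\|\le1$. Define $D_2$ with $r$ and $p$ exchanged. Most of this section proves

$$2D_1+D_2\le2-\mathsf P(J=1),\tag{3}$$

which is the case $(S_1,S_2)=(2,1)$ of the theorem.

### A. Atoms and pairings

Let $\mu_p$ be the conditional law of $r$ given $p$, and $\nu_r$ that of $p$ given $r$. Call a pair $(r,p)$ an *edge*, and define the edge functions

$$s=\mu_p\{r\},\quad t=\nu_r\{p\},\quad d=1-t,\quad\theta=\min\Big\{1,\frac{1-s}s\Big\},\quad\varrho=\mathsf P(J=1|r,p),\quad\gamma=1-\varrho.$$

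Here $\theta=1$ if $s=0$. Statements about edges are meant almost surely. Sums over states run over the atoms of conditional laws. Such a sum can be written as an integral against the law, so it is measurable.

By (2), no atom of $\varrho\mu_p$ or of $\gamma\nu_r$ carries more than half of the total mass of that measure. In particular $s\varrho\le1-s$, so $\varrho\le\theta$.

For nonnegative edge functions $b,g$ with $g=0$ on $\{t=0\}$, Fubini's theorem gives

$$\mathsf E\Big[b(r,p)\sum_{q\ne p}g(r,q)\Big]=\mathsf E\Big[\frac{g(r,p)}{t}\int_{q\ne p}b(r,q)\,\nu_r(dq)\Big].\tag{4}$$

The same identity holds with the terminals exchanged.

**Lemma 1.** *Let $\mu$ be a probability measure, $s(x)=\mu\{x\}$, and $\theta=\min\{1,(1-s)/s\}$. There is a symmetric function $\chi$ with values in $[0,2]$ that vanishes on the diagonal and satisfies $\int\chi(x,x')\mu(dx')=\theta(x)$.*

*Proof.* If some $x_0$ has $s(x_0)\ge1/2$, put $\chi=1/s(x_0)$ when exactly one argument equals $x_0$, and $\chi=0$ otherwise.

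If there is no such point, use Durbin's pair-sampling formula [16]. With $y=1/(1-2s)$, put

$$\chi(x,x')=\frac{y(x)+y(x')}{1+\int y\,d\mu},\qquad x\ne x'.$$

The numerator integrates over $x'\ne x$ to $(1-2s(x))y(x)+\int y\,d\mu$, which equals the denominator. Since $y=1+2sy$, the numerator is at most $2+2\int y\,d\mu$. ∎

### B. A signal construction

Each state will send a positive amplitude in its own direction, and negative amplitudes in the directions of states with which it may be confused. Below, $h(r,p;c)$ is the amplitude that $r$ directs against $c$ for the benefit of $p$.

**Lemma 2.** *Let $h(r,p;c)\ge0$ be Borel and vanish unless $c\ne r$ and $s(c,p)>0$. Assume*

$$\sum_ch\le3t,\qquad\sum_ch^2\le t,\qquad m(c,p):=s(c,p)-\int h(r,p;c)\,\mu_p(dr)\ge0.\tag{5}$$

*Then there is a function $\omega(r)\in[0,1]$ such that the edge function*

$$z(r,p)=\Big(\sum_{q\ne p}\sum_c\omega(c)\,h(r,q;c)^2\Big)^{1/2}$$

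*satisfies $\omega+z^2\le1$ and*

$$D_1\le\mathsf E\sum_c\omega(c)\,m(c,p)^2+\mathsf E\big[\mathsf E[z|p]^2\big].\tag{6}$$

*Proof.* Put $g(r,c)=\sum_qh(r,q;c)^2$, so that $\sum_cg(r,c)\le1$. The affine map $\omega\mapsto1-\sum_cg(\cdot,c)\omega(c)$ preserves the weakly compact convex set $\{0\le\omega\le1\}$ in $L^2$ of the law of $r$.

This map respects null sets. Indeed, a null set of states $c$ is $\mu_q$-null for almost every $q$, and hence, for almost every $r$, for every atom $q$ of $\nu_r$. By dominated convergence the map is norm continuous, and being affine it is weakly continuous. A continuous affine self-map of a compact convex set has a fixed point (Markov–Kakutani). Let $\omega$ be one. Then $\omega+z^2\le1$.

For a finite signed measure $\xi$, write $\|\xi\|^2=\sum_c\xi\{c\}^2$. The measure

$$\xi_r=\sqrt{\omega(r)}\,\delta_r-\sum_c\sqrt{\omega(c)g(r,c)}\,\delta_c$$

has $\|\xi_r\|=1$ and total variation at most $4$. Put $\bar\xi_p=\int\xi_r\,\mu_p(dr)$.

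Take increasing finite Borel partitions that separate points, and let $V^{(k)}(r)$ list the $\xi_r$-masses of the cells of the $k$-th partition. For any finite signed measure $\xi$, the sum of the squared cell masses tends to $(\xi\otimes\xi)(\text{diagonal})=\|\xi\|^2$. Hence $\|V^{(k)}\|\to1$ boundedly, and

$$\operatorname{mmse}(V^{(k)}|p)\to1-\mathsf E\|\bar\xi_p\|^2.$$

Projecting $V^{(k)}$ onto the unit ball does not change this limit. Thus $D_1\le\mathsf E\|\bar\xi_p\|^2$.

Finally,

$$\bar\xi_p\{c\}=\sqrt{\omega(c)}\,m(c,p)-\int\sqrt{\omega(c)}\,\big(\sqrt{g(r,c)}-h(r,p;c)\big)\,\mu_p(dr).$$

Both terms are nonnegative, so the square of their difference is at most the sum of their squares. The integrand, as a vector indexed by $c$, has norm at most $z(r,p)$, because $\sqrt g-h\le\sqrt{g-h^2}$. Minkowski's inequality now gives (6). ∎

### C. Choice of amplitudes

On each edge set

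$$\zeta=\min\{1,2s\},\qquad\tau=\min\{1,(4s-1)_+\},\qquad
\beta=\begin{cases}\tau,&\text{if }\dfrac d{1+t}\le\dfrac23\theta\quad\text{(first kind)},\\[2mm]\tfrac23\theta\tau,&\text{otherwise (second kind)},\end{cases}$$

and

$$B(r,p)=\int_{q\ne p}\beta(r,q)\,\nu_r(dq),\qquad a=\frac t{1+B}.$$

Checking the three ranges $s\le\frac14$, $\frac14\le s\le\frac12$ and $s\ge\frac12$ gives

$$\tau\le2s,\qquad\zeta\le\frac{1+\tau}2,\qquad(1-s)\tau\le s\theta,\qquad\theta(2s-\zeta)=(1-\theta)(1-s).\tag{7}$$

We also have

$$\sum_{q\ne p}a(r,q)\le\frac d{1+\beta t},\qquad\frac{\beta d}{1+\beta t}\le\frac23\theta\sqrt\tau\le\theta\sqrt s.\tag{8}$$

The first bound holds because $B(r,q)\ge\beta(r,p)t(r,p)$ for $q\ne p$. The second is immediate for an edge of the second kind. For an edge of the first kind it follows from $\sqrt\tau(1+t)\le1+\tau t$.

**Lemma 3.** *Take two edges with $\theta,\theta'>0$, where primes refer to the second edge. Let $0\le z\le d/(1+\beta t)$, and put*

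$$\kappa=\frac{\beta+(1-\theta)s}\theta,\qquad A=1-\zeta+\zeta z^2.$$

*Let $z',\kappa',A'$ be given in the same way. Then*

$$2zz'\le\kappa z^2+\kappa'z'^2+dA'+d'A.\tag{9}$$

*Proof.* We first find $\hat\kappa,\hat d\ge0$ such that

$$\kappa\ge\tau\hat\kappa,\qquad d\ge(1-\tau)z+\tau\hat d,\qquad A\ge(1-\tau)z+\tau z^2,\tag{10}$$

$$\hat\kappa(1+\hat d)\ge1,\qquad\hat d+(1+\hat\kappa)z^2\ge2z.\tag{11}$$

The bound on $A$ holds for both kinds, since (7) gives $A\ge(1-\tau)\frac{1+z^2}2+\tau z^2$.

*First kind.* Take $\hat\kappa=1$ and $\hat d=2z/(1+z)$. Clearly $\kappa\ge\tau$. The hypothesis on $z$ rearranges to $d\ge(1+\tau)z/(1+\tau z)$. This expression is concave in $\tau\in[0,1]$, which gives the bound on $d$. Both parts of (11) hold, the second because $1/(1+z)\ge1-z$.

*Second kind.* Take $\hat\kappa=\frac23+(1-\theta)^2/\theta$ and $\hat d=d$. Then (10) follows from $(1-\theta)s\ge(1-\theta)^2$ and $d\ge z$. For this kind $d>4\theta/(3+2\theta)$, so

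$$(1+\hat\kappa)\hat d\ge1+\frac{(1-2\theta)^2+\frac23\theta}{3+2\theta}\ge1.$$

The second part of (11) now follows from the AM–GM inequality. The first is clear if $\hat\kappa\ge1$. Otherwise $\hat d\ge\frac12$, and $\hat\kappa\ge\frac23$ suffices.

Substitute the lower bounds (10) into the right side of (9), and hold the hatted quantities fixed. The result is affine in each of $\tau$ and $\tau'$, so it suffices to check the corners of $[0,1]^2$.

- At $(0,0)$ it equals $2zz'$.
- At $(1,0)$ it equals $\hat\kappa z^2+z'(\hat d+z^2)$. This is at least $2zz'$ by (11) and $z'\le1$. The corner $(0,1)$ is symmetric.
- At $(1,1)$ it equals $(\hat\kappa+\hat d')z^2+(\hat\kappa'+\hat d)z'^2$. With $x=1/(1+\hat d)\le\hat\kappa$, the product of the two coefficients is at least $xx'+x\hat d+x'\hat d'=1+(1-x)(1-x')\ge1$. The AM–GM inequality finishes the proof. ∎

### D. The signal of terminal 1

Let $\chi_p$ be given by Lemma 1 for $\mu_p$. In this subsection a prime denotes evaluation at the edge $(r',p)$, and

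$$\langle F\rangle=\mathsf E\iint F(r,r',p)\,\chi_p(r,r')\,\mu_p(dr)\,\mu_p(dr').$$

This functional is symmetric in $r$ and $r'$. For an edge function $f$ we have $\langle f\rangle=\mathsf E[\theta f]$.

Apply Lemma 2 with

$$h(r,p;c)=a(r,p)\,\chi_p(r,c)\,s(c,p).$$

We have $\sum_ch\le a\le t$ and

$$m(r,p)=s\Big(1-\theta+\int(1-a')\,\chi_p(r,r')\,\mu_p(dr')\Big)\ge0,$$

so (5) holds. By (8), the resulting function $z$ satisfies $z\le d/(1+\beta t)$.

For the first term of (6), Jensen's inequality and the last identity in (7) give

$$\begin{aligned}2\,\mathsf E\sum_c\omega m^2&\le\mathsf E[2s(1-\theta)\omega]+\langle2s\omega(1-a')^2\rangle\\&\le\mathsf E[(1-\theta)(1+s)\omega]+\langle\zeta'\omega'(1-a)^2\rangle.\end{aligned}\tag{12}$$

For the second term, write

$$\mathsf E[z|p]=\int(1-\theta)z\,d\mu_p+\iint\frac{z+z'}2\,\chi_p\,d\mu_p\,d\mu_p.$$

The weights have total mass one, so Jensen's inequality gives

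$$2\,\mathsf E\big[\mathsf E[z|p]^2\big]\le\mathsf E[(2-\theta)z^2]+\langle zz'\rangle.\tag{13}$$

Since $\chi_p(r,r')s'\le\zeta'$, we have $\sum_c\omega(c)h^2\le a^2\int\zeta'\omega'\chi_p\,\mu_p(dr')$. Also $(d+B)a^2/t=a(1-a)$. Hence (4) with $b=1+\beta$ yields

$$\mathsf E[(1+\beta)z^2]\le\langle\zeta'\omega'\,a(1-a)\rangle.\tag{14}$$

Combining (12)–(14),

$$2D_1\le\mathsf E\big[(1-\theta)\big((1+s)\omega+z^2\big)-\beta z^2\big]+\langle\zeta'\omega'(1-a)+zz'\rangle.$$

Now use $\omega\le1-z^2$ and $1-a\ge d$. They imply

$$(1+s)\omega+z^2\le1+s-sz^2,\qquad\zeta'\omega'(1-a)\le(1-a)-dA'.$$

Therefore

$$2D_1\le\mathsf E[(1-\theta)(1+s)+\theta(1-a)]+\langle zz'-dA'-\kappa z^2\rangle.$$

The last term is nonpositive, by symmetry and Lemma 3. We conclude that

$$2D_1\le\mathsf E[(1-\theta)(1+s)+\theta(1-a)].\tag{15}$$

### E. The signal of terminal 2

Apply Lemma 1 to the normalization of $\gamma\nu_r$, which has no atom above $1/2$. This gives a Markov kernel $Q(r,p;dq)$ that is reversible for $\gamma\nu_r$, is absolutely continuous with respect to $\nu_r$, and gives no mass to $q=p$. Set $Q=0$ where $\gamma=0$. Since $1-\theta\le\gamma$, the functions

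$$\eta=\frac{s(1-\theta)}\gamma,\qquad u(r,p)=1-\gamma\int\eta(r,q)\,Q(r,p;dq)$$

take values in $[0,1]$. Apply Lemma 2 with the terminals exchanged and, for $q\ne p$,

$$h(r,p;q)=s(1-\theta)\,Q(r,p;\{q\})+\beta(r,p)\,a(r,q)\,u(r,q).\tag{16}$$

By (7), $\sum_qh\le s+\beta\le3s$. By (8), $\sum_qh\le(1-\theta)s+\theta\sqrt s\le\sqrt s$, so $\sum_qh^2\le s$.

By reversibility, the first term of (16) integrates against $\nu_r(dp)$ to $t(1-u)$, evaluated at $(r,q)$. The second term integrates to $Bau$. Thus

$$m=tu-Bau=au\ge0,$$

and the hypotheses of Lemma 2 hold.

Using $\omega\le1$, Jensen's inequality and the exchanged form of (4), we obtain

$$D_2\le\mathsf E\Big[\frac{a^2u^2}t\Big]+\mathsf E\Big[\frac{1-s}s\sum_qh^2\Big].$$

Apply $(x+y)^2\le x^2/(1-\theta)+y^2/\theta$ to the two terms of (16). Together with $(1-s)\beta\le s\theta$ from (7), this gives

$$\frac{1-s}s\sum_qh^2\le s(1-s)(1-\theta)+\beta\sum_{q\ne p}a(r,q)^2u(r,q)^2.$$

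The bound also holds when $\theta=1$, where the first term of (16) vanishes, and when $\theta=0$, where $s=1$. By (4) and $a(1+B)=t$,

$$D_2\le\mathsf E[au^2]+\mathsf E[s(1-s)(1-\theta)].$$

Next, $u=\varrho+\gamma\int(1-\eta)\,dQ$. Jensen's inequality, $a\le1$ and reversibility give

$$\mathsf E[au^2]\le\mathsf E[\varrho a]+\mathsf E[\gamma(1-\eta)^2].$$

The number $1-\eta$ is an average of $1-s$ and $1$, with weights $(1-\theta)/\gamma$ and $(\theta-\varrho)/\gamma$. Hence $\gamma(1-\eta)^2\le(1-\theta)(1-s)^2+\theta-\varrho$. Since $\varrho\le\theta$,

$$D_2\le\mathsf E[\theta a+(1-\theta)(1-s)+\theta-\varrho].\tag{17}$$

The right sides of (15) and (17) add up to $\mathsf E[2-\varrho]$. This proves (3).

### F. General SNRs

Inequality (3) proves the theorem for $(S_1,S_2)=(2,1)$, where $(C_1,C_2)=(2,1)$. The case $(1,2)$ is symmetric. Concatenating scaled signals adds both their energies and their conditional variances. Every pair with $1/2\le S_1/S_2\le2$ is a nonnegative combination of $(2,1)$ and $(1,2)$, so the theorem holds in that range.

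If $S_1>2S_2$, use the construction for $(2S_2,S_2)$. Then append to $V_1$ the simplex codeword of $w_1(r)$, with energy $S_1-2S_2$. A unit-energy simplex codeword with label distribution $\pi$ has variance $\frac M{M-1}(1-\sum_w\pi_w^2)$. By (2), conditionally on $p$ and $J=1$, this is at least $\frac M{2(M-1)}$.

Extra conditioning can only lower the mmse, so the appended signal contributes at least

$$(S_1-2S_2)\frac M{2(M-1)}\,\mathsf P(J=1)=(C_1-2S_2)\,\mathsf P(J=1).$$

As $C_2=S_2$, this is the required amount. The case $S_2>2S_1$ is symmetric. ∎

## IV. Achievability scheme: Proof of the inner bound in Theorem 1

We first treat the noise as an arbitrary sequence, and let $\mathcal N$ be its total energy over both links. Each terminal will keep a score for every hypothesis about the other.

The scores are balanced by Blackwell approachability [12], implemented by projected gradient steps [13]. The weights used in this balancing become part of a terminal's state. The other terminal must then hedge against them as well, which produces a hierarchy of beliefs like that of Mertens and Zamir [15]. The passage from learning rules to consistent joint distributions is in the spirit of Foster and Vohra [14].

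### A. Frames

A *frame* consists of finite state sets $\mathcal R,\mathcal P$ and nonempty polytopes of probability laws: $\mathcal C_p$ on $\{1,2\}\times\mathcal R$ for each $p\in\mathcal P$, and $\mathcal D_r$ on $\{1,2\}\times\mathcal P$ for each $r\in\mathcal R$. A law of $(J,r,p)$ is *admissible* if its conditional laws given $p$ and given $r$ lie almost surely in $\mathcal C_p$ and $\mathcal D_r$.

**Definition 2.** A frame is $\epsilon$-solvable if there is a protocol with finitely many channel uses and the following properties. Terminal 1 is given $r$ and terminal 2 is given $p$. Terminal $i$ spends energy at most $S_i$ and outputs a uniformly bounded score vector $G_i$. For all $r,p$ and all noise sequences,

$$\mathcal N\ge C_j+G_1(j,p)+G_2(j,r),\qquad j=1,2,\tag{18}$$

$$\nu\cdot G_1\ge-\epsilon\ \text{ for all }\nu\in\mathcal D_r,\qquad\mu\cdot G_2\ge-\epsilon\ \text{ for all }\mu\in\mathcal C_p.\tag{19}$$

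Here $G_1$ is indexed by $\{1,2\}\times\mathcal P$ and $G_2$ by $\{1,2\}\times\mathcal R$.

The *root frame* has $\mathcal R=\mathcal P=[M]$, and its states are the messages. Its polytopes express (2):

$$\mathcal C_p=\Big\{\mu:\max_w\mu(1,w)\le\tfrac12\sum_w\mu(1,w)\Big\},\qquad
\mathcal D_r=\Big\{\nu:\max_w\nu(2,w)\le\tfrac12\sum_w\nu(2,w)\Big\}.$$

To *refine* a frame, cover each of its polytopes by finitely many nonempty subpolytopes, called cells. A new state is an old state together with one of its cells $K$. Its polytope consists of all laws on $J$ and the other terminal's new state whose marginal, on $J$ and the old state, lies in $K$.

**Lemma 4.** *If a refinement is $\epsilon$-solvable, then the original frame is $\epsilon'$-solvable for every $\epsilon'>\epsilon$.*

*Proof.* Run the refined protocol $L$ times, with amplitudes scaled by $L^{-1/2}$. We describe terminal 2; terminal 1 acts symmetrically.

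Before run $\ell$, terminal 2 holds a law $\mu_\ell\in\mathcal C_p$, with $\mu_1$ arbitrary. It uses the new state $(p,K)$, where $K$ is the first cell containing $\mu_\ell$. Let $G_2^\ell(j,r)$ be the minimum of its output scores over the new states above $r$.

Moving the mass $\mu_\ell(j,r)$ to a minimizing new state gives a law in the polytope of $(p,K)$. Hence $\mu_\ell\cdot G_2^\ell\ge-\epsilon$. Let $\mu_{\ell+1}$ be the Euclidean projection of $\mu_\ell-G_2^\ell/\sqrt L$ onto $\mathcal C_p$. If $\Gamma$ bounds $\|G_2^\ell\|$, then for every $\mu\in\mathcal C_p$,

$$\|\mu_{\ell+1}-\mu\|^2\le\|\mu_\ell-\mu\|^2-\frac2{\sqrt L}(\mu_\ell-\mu)\cdot G_2^\ell+\frac{\Gamma^2}L.$$

Summing over $\ell$ shows that the output $G_2=L^{-1}\sum_\ell G_2^\ell$ satisfies

$$\mu\cdot G_2\ge-\epsilon-\frac{2+\Gamma^2}{2\sqrt L}.$$

This gives (19) with $\epsilon'$ for large $L$. If run $\ell$ has noise energy $\mathcal N_\ell$, the refined form of (18) gives $L\mathcal N_\ell\ge C_j+G_1^\ell(j,p)+G_2^\ell(j,r)$. Averaging over $\ell$ proves (18). ∎

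**Lemma 5.** *In a given frame, let $V_1(r),V_2(p)$ be finite-dimensional signals with $\|V_i\|^2\le S_i$. Put*

$$v_1(r)=\min_{\nu\in\mathcal D_r}\operatorname{Var}_\nu V_2,\qquad v_2(p)=\min_{\mu\in\mathcal C_p}\operatorname{Var}_\mu V_1.$$

*If $\mathsf E[v_1+v_2-C_J]\ge-\epsilon$ for every admissible law, then the frame is $\epsilon$-solvable.*

*Proof.* The nonnegative multiples of admissible laws, together with zero, form the intersection of two polyhedral cones, one for each terminal. By Farkas' lemma, the dual of this intersection is the sum of the two dual cones. Hence

$$v_1(r)+v_2(p)-C_j+\epsilon=f_1(j,r,p)+f_2(j,r,p),$$

where $f_1(\cdot,r,\cdot)$ has nonnegative mean under every $\nu\in\mathcal D_r$, and $f_2(\cdot,\cdot,p)$ has nonnegative mean under every $\mu\in\mathcal C_p$.

The terminals send $V_1(r)$ and $V_2(p)$. Terminal 2 projects its received vector onto the ball of radius $\sqrt{S_1}$, obtaining $y$. For each $j$ and each candidate state $r$ it outputs

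$$G_2(j,r)=\|y-V_1(r)\|^2-v_2(p)+f_2(j,r,p)-\epsilon/2.$$

Terminal 1 acts symmetrically. The mean squared distance to a point is at least the variance, which gives (19). The projection does not increase the distance to the transmitted signal, which gives (18). ∎

### B. Solvability of the root frame

**Proposition 1.** *For every $M\ge2$ and $\epsilon>0$, the root frame is $\epsilon$-solvable.*

*Proof.* Starting from the root at level $0$, form successive refinements with state sets $\mathcal R_l,\mathcal P_l$. Choose the cells that create level $l$ to have $\ell_1$-diameter at most $1/l$. The inverse limits $\mathcal R_\infty,\mathcal P_\infty$ are compact and metrizable, and they project onto every level.

Let $\mathcal K_l$ be the set of laws on $\{1,2\}\times\mathcal R_\infty\times\mathcal P_\infty$ whose level-$l$ marginal is admissible. These sets are convex and weakly compact. They decrease with $l$, because the polytopes are convex. Put $\mathcal K=\bigcap_l\mathcal K_l$.

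Fix $k$ and $p\in\mathcal P_\infty$. As $l\to\infty$, the marginals on $(J,r_k)$ of the laws in $\mathcal C_{p_l}$ form decreasing compact sets of diameter at most $1/l$. They shrink to a single law $\mu_p^k$, which is continuous in $p$. Define $\nu_r^k$ in the same way.

Under any law in $\mathcal K$, martingale convergence shows that $\mu_p^k$ is the conditional law of $(J,r_k)$ given $p$, and similarly for $\nu_r^k$. Taking $k=0$ shows that (2) holds, with $w_1=r_0$ and $w_2=p_0$.

To signals $V_1,V_2$ that depend on a finite level $k$ and obey the energy bounds, associate the continuous function

$$v(r,p)=\operatorname{Var}_{\mu_p^k}V_1+\operatorname{Var}_{\nu_r^k}V_2.$$

These functions form a convex set, by concatenation of scaled signals. Under a law in $\mathcal K$,

$$\mathsf Ev=\operatorname{mmse}(V_1|p)+\operatorname{mmse}(V_2|r).$$

The Borel signals of Theorem 3 are $L^2$-limits of their conditional expectations given finite levels, and those obey the same energy bounds. So $\sup_v\mathsf E[v-C_J]\ge0$ for every law in $\mathcal K$.

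For a bilinear, separately continuous payoff on two convex sets, one of them compact, the supremum and infimum may be exchanged [17]. Hence a single pair of finite-level signals satisfies

$$\mathsf E[v-C_J]>-\epsilon/2\quad\text{for every law in }\mathcal K.\tag{20}$$

If $\mathcal K$ is empty, take any pair.

For these signals, the function $v_1+v_2$ of Lemma 5 at level $l$ converges uniformly to $v$. For large $l$, it satisfies $\mathsf E[v_1+v_2-C_J]\ge-\epsilon/2$ throughout $\mathcal K_l$. Otherwise a limit point of violating laws would lie in $\mathcal K$ and contradict (20).

Every admissible law at level $l$ lifts to a law in $\mathcal K_l$. By Lemma 5, that level is $\epsilon/2$-solvable. Applying Lemma 4 $l$ times completes the proof. ∎

### C. Probability of error analysis

Take the protocol of Proposition 1, and let $N$ be its length. In the root frame, $\mathcal D_r$ contains the point mass at each $(1,w)$. Also, $\mathcal C_p$ contains the uniform law on $\{(1,w),(1,w')\}$ whenever $w\ne w'$. Thus (19) gives

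$$G_1(1,w)\ge-\epsilon,\qquad G_2(1,w)+G_2(1,w')\ge-2\epsilon\quad(w\ne w').\tag{21}$$

Terminal 2 decodes to a minimizer of $G_2(1,\cdot)$. If it errs, (21) forces $G_2(1,W_1)\ge-\epsilon$, and then (18) gives $\mathcal N\ge C_1-2\epsilon$.

Now scale all amplitudes by $\sqrt n$, and let both terminals be silent after the $N$ channel uses. Constraint (1) holds for every noise sequence, and

$$\mathsf P_{e_{12}}\le\mathsf P\big(\chi^2_{2N}\ge n(C_1-2\epsilon)\big).$$

For $0<\lambda<1/2$, the chi-square tail obeys

$$\mathsf P(\chi_k^2\ge x)\le(1-2\lambda)^{-k/2}e^{-\lambda x}.\tag{22}$$

Since $N$ does not depend on $n$, the exponent is at least $C_1/2-\epsilon$. In the same code, terminal 1 minimizes $G_1(2,\cdot)$ and attains $C_2/2-\epsilon$. Letting $\epsilon\to0$ proves the inner bound. ∎

## V. Converse: Proof of the outer bound in Theorem 1

The first bound below is the classical one of [5], [6]. The second, like the converse in [9], uses a reference channel that cuts the feedback link.

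Fix $W_2$ and a set of $M'\ge2$ values of $W_1$. Let $\mathsf P_w$ be the law of $(Y_1^n,Y_2^n)$ when $W_1=w$. Let $x_w$ be the input sequence of terminal 1 under message $w$, as a function of $Y_1^n$, and let $x_2$ be that of terminal 2. The laws $\mathsf P_w$ have positive densities, so (1) also holds almost surely under the reference laws below.

*First bound.* Let $\mathsf Q$ be the law under which $Y_{2,k}=N_{2,k}$ and $Y_{1,k}=x_{2,k}+N_{1,k}$. For every $w$,

$$\log\frac{d\mathsf Q}{d\mathsf P_w}=\tfrac12\|x_w\|^2+Z_w\le\frac{nS_1}2+Z_w,$$

where $Z_w$ is a sum of martingale differences under $\mathsf Q$, with variance at most $nS_1$.

*Second bound.* For a pair $w\ne w'$, let $\mathsf Q$ be the law under which

$$Y_{1,k}=N_{1,k},\qquad Y_{2,k}=\tfrac12(x_{w,k}+x_{w',k})+N_{2,k}.$$

Then

$$\log\frac{d\mathsf Q}{d\mathsf P_w}=\tfrac18\|x_w-x_{w'}\|^2+\tfrac12\|x_2\|^2+Z_w,$$

and likewise for $w'$. Here $Z_w$ has mean zero and variance at most $n(S_1+S_2)$.

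Among any $M'$ vectors of energy at most $nS_1$, some two are at squared distance at most $\frac{2M'}{M'-1}nS_1$. The law of $Y_1^n$ does not depend on the chosen pair. Hence some fixed pair satisfies this distance bound with $\mathsf Q$-probability at least $2/M'^2$.

By Chebyshev's inequality, each $Z_w$ is at most $n^{2/3}$ with probability $1-O(n^{-1/3})$. Choose the better of the two reference laws. For large $n$, there are then two messages and an event of $\mathsf Q$-probability at least $M'^{-2}$ on which both log-likelihood ratios are at most $n\overline E_{12}(M')+n^{2/3}$.

The decoder's output differs from at least one of the two messages. Hence the average error probability over the chosen set is at least

$$M'^{-3}\exp\big(-n\overline E_{12}(M')-n^{2/3}\big).\tag{23}$$

The threshold on $n$ depends only on $M',S_1,S_2$. Taking $M'=M$ and averaging over $W_2$ gives $E_{12}\le\overline E_{12}(M)$. The other direction is symmetric. ∎

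## VI. On the largest number of transmitted messages: Proof of Theorem 2

*Converse.* Fix $M'$, and average (23) over $W_2$ and over all $M'$-element subsets of $[M_n]$. This gives $E_{12}\le\overline E_{12}(M')$, which tends to $E^*_{12}$ as $M'\to\infty$. The other direction is symmetric.

*Achievability.* Fix $\delta\in(0,1)$ and an integer $M_0\ge4^{1/\delta}$. Put $L=\lceil\log_2M_n\rceil=o(n)$. A Hamming ball of radius $(1-\delta)L$ in $[M_0]^L$ has at most $2^LM_0^{(1-\delta)L}$ points. Greedy selection therefore gives a code with at least $2^L$ words and minimum distance at least $(1-\delta)L$.

Each terminal encodes its message with this code. The $L$ pairs of symbols are exchanged by $L$ runs of the protocol of Proposition 1 for alphabet size $M_0$, with amplitudes scaled by $\sqrt{n/L}$. This takes $NL=o(n)$ channel uses and satisfies (1).

Terminal 2 chooses a codeword $c$ that minimizes $\sum_\ell G_2^\ell(1,c_\ell)$. Suppose that $c$ differs from the transmitted word $c^*$, on the set of positions $I$. By minimality and (21),

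$$\sum_{\ell\in I}G_2^\ell(1,c^*_\ell)\ge\frac12\sum_{\ell\in I}\big(G_2^\ell(1,c_\ell^*)+G_2^\ell(1,c_\ell)\big)\ge-\epsilon|I|.$$

Summing (18) over the runs in $I$ shows, for small $\epsilon$, that the total noise energy is at least $n(1-\delta)(C_1-2\epsilon)$.

We have $C_1=2\underline E_{12}(M_0)\ge2E^*_{12}$. By (22) with $k=2NL=o(n)$, the exponent is at least $(1-\delta)(E_{12}^*-\epsilon)$. The same code serves the other direction. Letting $\delta,\epsilon\to0$ completes the proof. ∎

## VII. Numerical examples

Table I compares the corner of the region with that of non-interactive simplex coding.

**Table I.** Corner points $(E_{12},E_{21})$ under the AS constraint.

| $(S_1,S_2)$ | $M$ | Non-interactive | Inner bound | Outer bound |
|---|---|---|---|---|
| $(2,2)$ | $3$ | $(0.75,\,0.75)$ | $(1,\,1)$ | $(1,\,1)$ |
| $(2,2)$ | $\to\infty$ | $(0.5,\,0.5)$ | $(1,\,1)$ | $(1,\,1)$ |
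| $(2,16)$ | $3$ | $(0.75,\,6)$ | $(1,\,6.5)$ | $(1,\,7)$ |
| $(2,16)$ | $\to\infty$ | $(0.5,\,4)$ | $(1,\,5)$ | $(1,\,5)$ |

The third row is an example evaluated in [1]. The interactive schemes there raise $E_{12}$ to at most $0.8$ and push $E_{21}$ below $6$. Theorem 1 raises both exponents.

## VIII. Conclusions

Under AS power constraints, the error exponent region of the two-way AWGN channel for a subexponentially growing number of messages is a rectangle at every pair of SNRs. The tradeoff seen in earlier schemes therefore came from dividing power in advance between message and feedback. When the SNRs are within a factor of two, the two noisy links give the same exponents as they would with noiseless feedback added, for every fixed $M$.

Three problems remain open. For fixed $M\ge3$ and an SNR ratio above two, the bounds for the stronger direction differ by up to $\min\{S_1,S_2\}/(2(M-1))$. The proof of Proposition 1 uses compactness and gives no bound on the number of rounds, so explicit codes are still needed. Finally, our results do not determine the region at positive rates.
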